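# UNIFORM DIFFERENTIABILITY OF CONVEX FUNCTIONALS ON NETS AND ON NON-COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real Banach space has an equivalent uniformly Gâteaux (Fréchet) smooth norm if and only if each Lipschitz convex functional on it is uniformly Gâteaux (Fréchet) differentiable on some net. In an infinite-dimensional Asplund space, each such functional is uniformly Fréchet differentiable on some bounded set which is not relatively compact, except precisely when the space is separable, has the Radon–Nikodým property and is not superreflexive.

**Key words:** Convex functionals, uniform differentiability, nets, renorming, Radon–Nikodým property.

**AMS:** 46G05, 46B03, 46B22

Ho Duc Viet [1, Theorem 2] described the uniform differentiability of a convex functional on a given set $N$ by the uniform rotundity of its conjugate "in the direction $N$". We ask how large $N$ can be chosen when the functional is arbitrary. By Dini's theorem, any compact set of points of differentiability will do. A dense set will do only if the functional is differentiable everywhere. The most one can hope for is therefore a net, that is, a set meeting all balls of a fixed radius.

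Theorem 1 shows that the moduli of smoothness which all Lipschitz convex functionals attain on nets are, up to constants and a quadratic term, those of the equivalent norms. Theorem 2 deduces that nets are always available exactly when the space has a uniformly smooth renorming of the corresponding kind. Separability is not assumed, and the Gâteaux case is the main one. Theorem 3 determines the spaces in which uniform Fréchet differentiability always extends beyond compact sets. They include $\ell_2$ and $c_0$, but no separable reflexive space which is not superreflexive.

The renorming criteria of Fabian, Whitfield and Zizler [2] and of Tang [3] start from a bump function which is uniformly differentiable on the whole space. The pointwise analogue of Theorem 2 is false, since Haydon [4] found an Asplund space with no equivalent Gâteaux smooth norm. The nearest relative of the Fréchet case is the theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [5]: a space is superreflexive if and only if all real Lipschitz functions on its ball are nearly affine on some smaller ball, of radius depending only on the accuracy. Part (a) of Theorem 1 is a routine uniform version of results of Fabian [6] and of Borwein and Preiss [7]. The proof of part (b) uses Pisier's passage from a martingale inequality to a renorming [8]. It also uses the device of modifying a norm near the vectors of a biorthogonal system (cf. [9]).

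Throughout, $X$ is a real Banach space, $\langle x,u\rangle$ is the value of $u\in X^*$ at $x$, and $B(a,r)$ is a closed ball. A set $N\subset X$ is an *$\varepsilon$-net* if it meets every ball $B(a,\varepsilon)$. It is a *net* if this holds for some $\varepsilon>0$. For $f:X\to\mathbb R$ and nonempty $N\subset X$ put
$$\Delta f(x,h)=f(x+h)+f(x-h)-2f(x),\qquad \rho(f,N;h)=\sup_{x\in N}\Delta f(x,h).$$
For an equivalent norm $p$ put $\sigma_p(h)=\rho(p,\{p=1\};h)$. For the given norm we write $\sigma$.

Let $f$ be continuous and convex. Then $\Delta f(x,\cdot)$ is non-negative, even and convex, and $\Delta f(x,th)/t$ is non-decreasing in $t>0$. For $u\in\partial f(x)$, the number $\Delta f(x,h)$ is the sum of the two non-negative remainders $f(x\pm h)-f(x)\mp\langle h,u\rangle$. Hence $f$ is uniformly Gâteaux differentiable on $N$ in the sense of [1] if and only if $\rho(f,N;th)=o(t)$ for each $h$. It is uniformly Fréchet differentiable on $N$ if and only if $\rho(f,N;h)=o(\|h\|)$. We call $f$ *smooth of power type $q$* on $N$, where $1<q\le2$, if $\rho(f,N;h)=O(\|h\|^q)$ as $h\to0$.

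Two elementary inequalities will be used repeatedly. If $F\ge0$ is 1-Lipschitz, then
$$2F(x)\Delta F(x,h)\le\Delta(F^2)(x,h)\le2F(x)\Delta F(x,h)+2\|h\|^2.\tag{1}$$
If $g\le f$ everywhere and $g(x)\ge f(x)-\theta$, then
$$\Delta g(x,h)\le\Delta f(x,h)+2\theta.\tag{2}$$

A *tree of height $n$* in $X^*$ is a family $(z_s)$, indexed by the 0–1 sequences of length $|s|\le n$, such that $z_s=\frac12(z_{s0}+z_{s1})$ for $|s|<n$. Its root is $z_\emptyset$, and its differences are $d_s=\frac12(z_{s1}-z_{s0})$.

**Theorem 1.** *Let $X$ be any Banach space.*

*(a) For every 1-Lipschitz convex functional $f$ on $X$ there is a 1-net $N$ such that*
$$\rho(f,N;h)\le12\,\sigma(h)+20\|h\|^2\qquad(h\in X).$$

*(b) There are a Lipschitz convex functional $f$ on $X$ and a nonempty bounded set $A\subset X$ with the following property. If $N$ meets all the balls $B(a,1)$, $a\in A$, in particular if $N$ is a 1-net, then $X$ has an equivalent norm $p$ such that*
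$$\sigma_p(h)\le2\rho(f,N;100h)+200\|h\|^2\qquad(h\in X).$$

We need three lemmas. The first is a directional form of an estimate of Figiel [10].

**Lemma 1.** *If $\|x\|\le1$, then $\Delta\|\cdot\|^2(x,h)\le6\sigma(h)+10\|h\|^2$ for all $h$.*

*Proof.* Put $r=\|x\|$ and write $\Delta$ for $\Delta\|\cdot\|$. If $r\le2\|h\|$, use (1) and $\Delta(x,h)\le2\|h\|$.

Otherwise choose an integer $k$ with $2\le kr\le3$. The points $kx+ih$, $|i|<k$, have norm at least 1. Homogeneity and convexity therefore give $\Delta(kx+ih,h)\le\sigma(h)$. Thus
$$k\Delta(x,h)=\Delta(kx,kh)=\sum_{|i|<k}(k-|i|)\,\Delta(kx+ih,h)\le k^2\sigma(h).$$
So $2r\Delta(x,h)\le6\sigma(h)$, and (1) finishes the proof. ∎

The second lemma produces a smooth norm from a single good point of each polyhedral functional.

**Lemma 2.** *Let $D\subset X^*$ be symmetric and closed under midpoints, with $\|x\|=\sup_{z\in D}\langle x,z\rangle$ for all $x$. Let $\rho:X\to[0,\infty)$ be even and convex, with $\rho(0)=0$. For a nonempty finite set $P\subset D\times(\mathbb Q\cap[0,3])$ put*
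$$g_P(y)=\max_{(z,t)\in P}\,[\langle y,z\rangle+t].$$
*Suppose that for each such $P$ there is $y\in B(0,1)$ with $\Delta g_P(y,h)\le\rho(h)$ for all $h$. Then $X$ has an equivalent norm $p$ with $\sigma_p(h)\le2\rho(100h)+200\|h\|^2$.*

*Proof.* The conjugate $\rho^*(d)=\sup_h[\langle h,d\rangle-\rho(h)]$ is even, takes values in $[0,\infty]$ and vanishes at 0. We first show that every tree in $D$ satisfies
$$\sum_{|s|<n}2^{-|s|}\rho^*(d_s)\le2.\tag{3}$$

Suppose not. Choose rationals $c_s\ge0$, each either zero or strictly less than $\rho^*(d_s)$, with $\sum2^{-|s|}c_s>2$. Define
$$t_s=0\quad(|s|=n),\qquad t_s=c_s+\tfrac12(t_{s0}+t_{s1})\quad(|s|<n).$$
Then $t_\emptyset>2$. After multiplying all $c_s$ by a rational factor in $(0,1]$, we may assume that $2<\max_st_s\le3$.

Let $y$ correspond to $P=\{(z_s,t_s):|s|\le n\}$, and put $v_s=\langle y,z_s\rangle+t_s$. Among the indices maximizing $v_s$, take one of greatest length. The maximum exceeds 1, whereas the values at level $n$ are at most 1. Hence $|s|<n$. For $i=0,1$ and every $h$,
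$$\rho(h)\ge\Delta g_P(y,h)\ge[v_{si}+\langle h,z_{si}\rangle]+[v_s-\langle h,z_s\rangle]-2v_s.$$
Since $z_{si}-z_s=\pm d_s$, this gives $\rho^*(d_s)\le v_s-v_{si}$. The mean of these two bounds is $c_s$, so $\rho^*(d_s)\le c_s$. This forces $c_s=0$. But then $v_{s0}=v_{s1}=v_s$, contrary to the choice of $s$. This proves (3).

For $z\in D$ let $\varphi(z)$ be the supremum of the sums in (3) over all trees in $D$ with root $z$. Then $\varphi$ is even and $0\le\varphi\le2$. Two trees can be prolonged by constants to the same height and joined at a new root. Therefore
$$\varphi\Big(\frac{z+w}2\Big)\ge\rho^*\Big(\frac{z-w}2\Big)+\frac{\varphi(z)+\varphi(w)}2\qquad(z,w\in D).$$

Put $F(x)=\sup_{z\in D}[\langle x,z\rangle+\varphi(z)]$. This functional is even, convex and 1-Lipschitz, and $\|x\|\le F(x)\le\|x\|+2$. With $m=\frac12(z+w)$ and $d=\frac12(z-w)$ we have
$$\langle x+h,z\rangle+\varphi(z)+\langle x-h,w\rangle+\varphi(w)\le2[\langle x,m\rangle+\varphi(m)]+2[\langle h,d\rangle-\rho^*(d)].$$
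The right side is at most $2F(x)+2\rho(h)$. Hence
$$\Delta F(x,h)\le2\rho(h)\qquad\text{for all }x,h.\tag{4}$$

Finally put
$$p(x)=\inf_{\lambda>0}\lambda\,[1+F(x/\lambda)^2].$$
The expression under the infimum is convex and positively homogeneous in $(x,\lambda)$, and even in $x$. It is at least $\lambda+\|x\|^2/\lambda$, and for $\lambda=\|x\|>0$ it is at most $10\|x\|$. Thus $p$ is a norm with $2\|x\|\le p(x)\le10\|x\|$.

Let $p(x)=1$. The infimum is attained at some $\lambda$, and $\lambda\ge\|x\|^2\ge1/100$. Moreover $\lambda F(x/\lambda)\le\frac12$, because $2F\le1+F^2$. By (1) and (4),
$$\Delta p(x,h)\le\lambda\,\Delta(F^2)(x/\lambda,h/\lambda)\le2\rho(h/\lambda)+2\|h\|^2/\lambda\le2\rho(100h)+200\|h\|^2.\qquad∎$$

The third lemma provides room for all the $g_P$ inside one functional. Call a subset $D$ of the dual unit ball *norming* if $\sup_{z\in D}|\langle x,z\rangle|$ is an equivalent norm.

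**Lemma 3.** *Let $X$ be infinite-dimensional, and let $\kappa$ be the least cardinality of a norming set. There are $x_\xi\in X$ and $u_\xi\in X^*$, $\xi<\kappa$, such that*
$$\|x_\xi\|=1,\quad\|u_\xi\|\le4,\quad\langle x_\xi,u_\xi\rangle=1,\quad|\langle x_\xi,u_\zeta\rangle|\le\tfrac14\quad(\xi\ne\zeta).$$

*Proof.* The cardinal $\kappa$ is infinite. Suppose that the pairs with index $\zeta<\xi$ have been chosen, and let $Y$ be the closed span of these $x_\zeta$. The dual unit ball contains a set $E$ of cardinality less than $\kappa$ such that $\sup_{u\in E}|\langle y,u\rangle|\ge\|y\|/2$ on $Y$. For finite $\xi$ this follows from compactness. For infinite $\xi$ it holds because $Y$ has density at most $|\xi|$.

The set $E\cup\{u_\zeta/4:\zeta<\xi\}$ is not norming. Choose a unit vector $x_\xi$ at which all its members have modulus at most $1/16$.

Let $y\in Y$. If $\|y\|\le\frac34$, then $\|x_\xi-y\|\ge\frac14$. Otherwise $\|x_\xi-y\|\ge\frac38-\frac1{16}>\frac14$. The Hahn–Banach theorem now gives $u_\xi$ of norm at most 4 which vanishes on $Y$ and equals 1 at $x_\xi$. ∎

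*Proof of Theorem 1.* (a) We use the Borwein–Preiss principle [7] in the following form (see [11, Theorem 2.5.3]). Let $g$ be lower semicontinuous and bounded below, with $g(a)<\inf g+1$. Then there are $y\in B(a,1)$, points $y_i\in B(y,1)$ and numbers $\mu_i\ge0$ with sum 1 such that $g+\sum\mu_i\|\cdot-y_i\|^2$ attains its minimum at $y$.

For any $a\in X$ this applies to $g(x)=\|x-a\|^2-f(x)$, since $g\ge g(a)-\frac14$. Second differences are non-negative at a minimum, so
$$\Delta f(y,h)\le\Delta\|\cdot\|^2(y-a,h)+\sum\mu_i\,\Delta\|\cdot\|^2(y-y_i,h).$$
By Lemma 1, the points $y$ obtained for all $a$ form the required net.

(b) In finite dimensions take $f=0$, $A=\{0\}$ and a Euclidean norm $p\le\|\cdot\|$. Otherwise take a norming set of least cardinality $\kappa$, and let $D$ consist of its rational absolutely convex combinations. Then $|D|=\kappa$.

The equivalent norm $\sup_{z\in D}\langle x,z\rangle$ does not exceed $\|x\|$. It therefore suffices to prove (b) for this norm, and we denote it again by $\|\cdot\|$. The renorming does not change $\kappa$.

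Enumerate the sets $P$ of Lemma 2 as $P_\xi$, $\xi<\kappa$. With $x_\xi,u_\xi$ from Lemma 3, put
$$f_\xi(x)=10\langle x,u_\xi\rangle+g_{P_\xi}(x-16x_\xi),\qquad f=\sup_{\xi<\kappa}f_\xi,\qquad A=\{16x_\xi:\xi<\kappa\}.$$
We have $-\|y\|\le g_P(y)\le\|y\|+3$. So $f$ is finite, convex and 41-Lipschitz. If $x=16x_\xi+y$ with $\|y\|\le1$, then
$$f_\xi(x)\ge10(16-4)-1=119,\qquad f_\zeta(x)\le10(4+4)+33+3=116\quad(\zeta\ne\xi).$$
Thus $f(x)=f_\xi(x)$. By hypothesis we can choose such an $x$ in $N$, and then (2) gives
$$\Delta g_{P_\xi}(y,h)=\Delta f_\xi(x,h)\le\rho(f,N;h).$$
Lemma 2 now applies with $\rho=\rho(f,N;\cdot)$. ∎

**Theorem 2.** *Let "uniformly smooth" have one of the following meanings, the same throughout: uniformly Gâteaux differentiable, uniformly Fréchet differentiable, or smooth of a given power type $q\in(1,2]$. For any Banach space $X$ the following are equivalent.*

*(i) Some equivalent norm on $X$ is uniformly smooth on its unit sphere.*

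*(ii) For each $\varepsilon>0$, every Lipschitz convex functional on $X$ is uniformly smooth on some $\varepsilon$-net.*

*(iii) Every equivalent norm on $X$ is uniformly smooth on some net.*

*Moreover, it suffices to test (iii) on one suitable norm, which does not depend on the meaning chosen.*

*Proof.* (i)⇒(ii). Condition (ii) is unaffected by renorming, so we may work in the norm given by (i). If $f$ is $L$-Lipschitz with $L>0$, apply Theorem 1(a) to $x\mapsto f(\varepsilon x)/(L\varepsilon)$. The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). We may assume that $\dim X\ge2$. Write $X=Y\oplus\mathbb Re$ with $Y$ a closed hyperplane. Let $f$ and $A\subset B(0,r)$ be given by Theorem 1(b) for the space $Y$.

Let $W$ be the set of pairs $(w,c)\in Y^*\times\mathbb R$ such that $\langle\cdot,w\rangle+c$ supports $f$ at some point of norm at most $r+2$. This set is bounded. For large $K$ the formula
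$$p(y+te)=\max\Big\{\|y\|,\ \sup_{(w,c)\in W}|\langle y,w\rangle+(c+K)t|\Big\}$$
defines an equivalent norm on $X$, and $p(y+e)=f(y)+K$ whenever $\|y\|\le r+2$. This is the test norm.

Suppose that $p$ is uniformly smooth on a net $N_0$. By homogeneity it is so on $\lambda N_0$ for every $\lambda>0$. Take $\lambda$ so small that, for each $a\in A$, the set $\lambda N_0$ contains a point $t(y+e)$ with $y\in Y$, $\|y-a\|\le1$ and $\frac12\le t\le2$. Let $N$ be the set of these $y$. For $y\in N$ and $h\in Y$ with $\|h\|\le1$,
$$\Delta f(y,h)=t^{-1}\Delta p(t(y+e),th)\le2\rho(p,\lambda N_0;2h).$$
So $f$ is uniformly smooth on $N$.

Theorem 1(b) gives an equivalent norm $p_0$ on $Y$ which is uniformly smooth on its sphere. By Lemma 1 and the first inequality in (1), the norm $(p_0(y)^2+t^2)^{1/2}$ on $X$ satisfies (i). ∎

Recall that $X$ has a uniformly Gâteaux smooth renorming exactly when its dual ball is a uniform Eberlein compact in the weak* topology [12]. It has a uniformly Fréchet smooth renorming exactly when it is superreflexive (Enflo; see [13]).

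**Corollary 1.** *Every Lipschitz convex functional on $X$ is uniformly Gâteaux differentiable on a net if and only if the weak\* dual ball is a uniform Eberlein compact. Every such functional is uniformly Fréchet differentiable on a net if and only if $X$ is superreflexive.*

By [1, Theorem 2], these conditions also say that each conjugate $f^*$ is weak* (norm) uniformly rotund in the direction of a net. The Gâteaux condition holds in all separable spaces. It fails in the reflexive space without a uniformly Gâteaux smooth renorming constructed by Kutzarova and Troyanski [14].

**Example.** The test norm in Theorem 2 cannot be an arbitrary norm. In $\ell_\infty$ let
$$N=\Big\{x:\ |x_k|\ge\varepsilon+\sup_{j\ne k}|x_j|\ \text{ for some }k\Big\}.$$
This is a $2\varepsilon$-net, and $\rho(\|\cdot\|_\infty,N;h)=0$ for $\|h\|\le\varepsilon/2$. Yet $\ell_\infty$ has no equivalent Gâteaux smooth norm [13].

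We now ask only that $N$ be bounded and not relatively compact. Recall that $X$ is an *Asplund space* if every continuous convex functional on it is Fréchet differentiable on a dense set.

**Theorem 3.** *For an infinite-dimensional Banach space $X$ the following are equivalent.*

*(i) Every Lipschitz convex functional on $X$ is uniformly Fréchet differentiable on some bounded set which is not relatively compact.*

*(ii) Every equivalent norm is uniformly Fréchet differentiable on some subset of its unit sphere which is not relatively compact.*

*(iii) $X$ is an Asplund space, and at least one of the following holds: $X$ is superreflexive, $X$ is non-separable, $X$ fails the Radon–Nikodým property.*

We shall use three known results.

(A) A space which is not Asplund has an equivalent norm which is nowhere Fréchet differentiable [13, Chapter I].

(B) If $X$ is not superreflexive, there is $\eta\in(0,1]$ such that the unit ball of $X^*$ contains trees of every height with all $\|d_s\|\ge\eta$ (James [15]).

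(C) A separable space with the Radon–Nikodým property has the asymptotic-norming property of James and Ho [16] (Ghoussoub and Maurey [17]). This means that, after renorming, there is a set $\Phi\subset X^*$ with $\|x\|=\sup_{u\in\Phi}\langle x,u\rangle$ and with the following property. A sequence of unit vectors $x_k$ has a convergent subsequence whenever, for each $\varepsilon>0$, some $u\in\Phi$ satisfies $\langle x_k,u\rangle>1-\varepsilon$ for all large $k$. By separability we may take $\Phi$ countable.

*Proof of Theorem 3.* (i)⇒(ii). A bounded set which is not relatively compact contains a separated sequence bounded away from 0. The radial projection of this sequence to the sphere is not relatively compact. By homogeneity, the projection preserves the uniform differentiability of the norm.

(ii)⇒(iii). By (A), $X$ is Asplund. Suppose that it is separable, has the Radon–Nikodým property and is not superreflexive. Take the norm and the set $\Phi=\{u_1,u_2,\dots\}$ from (C). For this norm take trees $(z^n_s)$ of height $n=1,2,\dots$ from (B), and put
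$$g_n(x)=\max_{|s|\le n}\Big[\,|\langle x,z_s^n\rangle|+3\Big(1-\frac{|s|}n\Big)\|x\|\,\Big].$$
These are norms with $3\|x\|\le g_n(x)\le4\|x\|$. We claim that
$$\sup_{\|h\|\le\delta}\Delta g_n(x,h)\ge\delta\eta-\frac6n\qquad(\|x\|=1,\ 0<\delta\le1).\tag{5}$$

Let $s$ attain the maximum at $x$. Then $|s|<n$, since the terms of level $n$ are at most 1. Replacing $x$ by $-x$ if necessary, assume that $\langle x,z^n_s\rangle\ge0$. Choose $i\in\{0,1\}$ with $\langle x,z^n_{si}\rangle\ge\langle x,z^n_s\rangle$, and put $t=3(1-|s|/n)$. Then
$$\begin{aligned}g_n(x+h)+g_n(x-h)&\ge\langle x+h,z^n_{si}\rangle+(t-\tfrac3n)\|x+h\|+\langle x-h,z^n_s\rangle+t\|x-h\|\\&\ge2g_n(x)+\langle h,z^n_{si}-z^n_s\rangle-\tfrac6n,\end{aligned}$$
and (5) follows.

Now define equivalent norms
$$p_m(x)=\sup_n\Big[\,|\langle x,u_n\rangle|+\frac{g_n(x)}m\Big],\qquad p=\sum_{m\ge1}2^{-m}p_m.$$
Let $p$ be uniformly Fréchet differentiable on a set $N\subset\{\|x\|=1\}$. We show that $N$ is relatively compact. By radial projection this contradicts (ii).

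Fix $m$. Since $\Delta p_m\le2^m\Delta p$, there is $\delta\in(0,1]$ such that
$$\Delta p_m(x,h)\le\frac{\delta\eta}{4m}\qquad(x\in N,\ \|h\|\le\delta).$$
For $x\in N$ choose $n$ whose term is within $\delta\eta/(8m)$ of the supremum $p_m(x)$. By (2) and the convexity of $|\langle\cdot,u_n\rangle|$, we get $\Delta g_n(x,h)\le\delta\eta/2$ for $\|h\|\le\delta$. So (5) gives $n\le12/(\delta\eta)$, a bound independent of $x$. Since $p_m(x)\ge1+3/m$ and $g_n(x)\le4$, we also have $|\langle x,u_n\rangle|\ge1-2/m$.

Thus, for each $m$, the set $N$ is covered by finitely many sets of the form $\{x:\pm\langle x,u_n\rangle\ge1-2/m\}$. Any sequence in $N$ has a diagonal subsequence $(x_k)$ which, for each $m$, lies eventually in one of these sets. One sign occurs for infinitely many $m$. Hence (C) applies to $(x_k)$ or to $(-x_k)$, and $N$ is relatively compact.

(iii)⇒(i). If $X$ is superreflexive, take a $\frac14$-net from Theorem 2 and intersect it with $B(0,2)$. The resulting set is not relatively compact, because $X$ is infinite-dimensional.

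In the other two cases we construct a bounded separated sequence $(x_k)$ of points of Fréchet differentiability of the given functional $f$, together with numbers $\delta_k>0$, such that
$$\Delta f(x_l,h)\le4\delta_k/k\qquad(l\ge k,\ \|h\|\le\delta_k).\tag{6}$$
This suffices. Indeed, by convexity (6) gives $\Delta f(x_l,h)\le4\|h\|/k$ for the same $l$ and $h$, and only finitely many points have $l<k$.

Suppose first that $X$ is non-separable. Its unit ball contains an uncountable separated set. Perturbing it slightly, we obtain an uncountable bounded separated set $N_0$ of points of Fréchet differentiability of $f$. For $k=1,2,\dots$ choose a rational $\delta_k>0$ and an uncountable $N_k\subset N_{k-1}$ such that $\Delta f(x,h)\le\delta_k/k$ for $x\in N_k$ and $\|h\|\le\delta_k$. Distinct points $x_k\in N_k$ satisfy (6).

Suppose finally that $X$ fails the Radon–Nikodým property. There are a finite measure $\mu$ and an $X$-valued measure $\nu$ with $\|\nu(E)\|\le\mu(E)$ which has no Bochner density. All measurable sets below have positive measure. Put
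$$\operatorname{av}E=\{\nu(G)/\mu(G):G\subset E\}\subset B(0,1).$$
There are $E_0$ and $\varepsilon>0$ such that $\operatorname{diam}\operatorname{av}E>8\varepsilon$ for all $E\subset E_0$. Otherwise exhaustion would give successively finer countable partitions, modulo null sets, on whose members these diameters tend uniformly to 0. The associated step functions would converge to a density. This is Rieffel's classical argument; see [18].

We also need the following observation.

(∗) *If $g$ is continuous and convex and $a\in\operatorname{av}E$, then $g\ge g(a)$ on $\operatorname{av}E'$ for some $E'\subset E$.*

To see this, write $a=\nu(G)/\mu(G)$ and take $u\in\partial g(a)$. The density of the scalar measure $\langle\nu(\cdot),u\rangle$ has mean $\langle a,u\rangle$ on $G$. It is therefore at least $\langle a,u\rangle$ on some $E'\subset G$. For $b\in\operatorname{av}E'$ we get $g(b)\ge g(a)+\langle b-a,u\rangle\ge g(a)$.

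Let $U_0$ be an open ball of radius $\varepsilon$. Given $E_{k-1}\subset E_0$ and an open ball $U_{k-1}\subset U_0$, consider the Lipschitz convex functional
$$\psi(y)=\sup\{f(a+y):a\in\operatorname{av}E_{k-1}\}.$$
It is Fréchet differentiable at some $y_k\in U_{k-1}$. Choose $\delta_k>0$ with $\Delta\psi(y_k,h)\le\delta_k/k$ for $\|h\|\le\delta_k$. By (∗) there is $E\subset E_{k-1}$ such that
$$f(a+y_k)\ge\psi(y_k)-\delta_k/k\qquad(a\in\operatorname{av}E).$$
Then (2) gives $\Delta f(a+y_k,h)\le3\delta_k/k$ for these $a$ and $h$. As $f$ is Lipschitz, there is an open ball $U_k\subset U_{k-1}$ about $y_k$ such that
$$\Delta f(x,h)\le4\delta_k/k\qquad(x\in\operatorname{av}E+U_k,\ \|h\|\le\delta_k).\tag{7}$$

Choose $a_k\in\operatorname{av}E$ and a point $x_k\in a_k+U_k$ of Fréchet differentiability of $f$. Some point of $\operatorname{av}E$ is at distance more than $4\varepsilon$ from $a_k$. So (∗) yields $E_k\subset E$ with $\|a-a_k\|\ge4\varepsilon$ for all $a\in\operatorname{av}E_k$. This completes the inductive step.

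For $l>k$ we have $a_l\in\operatorname{av}E_k$ and $U_l\subset U_k$. Hence (7) implies (6), and $\|x_l-x_k\|\ge4\varepsilon-2\varepsilon=2\varepsilon$. ∎

**Remark.** The property in Theorem 3 is not inherited by subspaces. It fails in $(\sum\ell_1^n)_{\ell_2}$ and in James's space, but it holds in the direct sum of either with $c_0$.

We close with a dual statement. Following Lindenstrauss [19], a family of unit vectors $x_i$ is *uniformly strongly exposed* if there are unit functionals $u_i$ with $\langle x_i,u_i\rangle=1$ such that the diameters of the slices $\{x\in B(0,1):\langle x,u_i\rangle>1-\delta\}$ tend to 0 with $\delta$, uniformly in $i$. By Šmulian's test (cf. [1, Theorem 2]), this means that the dual norm is uniformly Fréchet differentiable on $\{u_i\}$, with derivative $x_i$ at $u_i$.

**Corollary 2.** *Let $X$ be separable and reflexive. If $X$ is superreflexive, then for every equivalent norm and every $\varepsilon\in(0,1)$ there is a uniformly strongly exposed family whose closed convex hull contains $B(0,1-\varepsilon)$. Otherwise $X$ has an equivalent norm in which every uniformly strongly exposed family is relatively compact.*

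*Proof.* In the first case, Theorem 2 and radial projection give an $\varepsilon$-dense subset $\{u_i\}$ of the dual sphere on which the dual norm is uniformly Fréchet differentiable. Its derivatives $x_i$ satisfy $\sup_i\langle x_i,u\rangle\ge1-\varepsilon$ for every unit functional $u$. The separation theorem gives the assertion.

In the second case, apply Theorem 3 to $X^*$. The resulting norm is a dual norm, by reflexivity, and every exposing family $\{u_i\}$ is relatively compact. If $\|u_i-u_j\|<\delta$, then $\langle x_j,u_i\rangle>1-\delta$. Hence $u_i\mapsto x_i$ is uniformly continuous, and $\{x_i\}$ is relatively compact. ∎
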